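\documentclass{scrartcl}
\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{hyperref}

\newcommand{\bbbr}{\mathbb{R}}
\newcommand{\bbbn}{\mathbb{N}}
\newcommand{\htwo}{\mathcal{H}^{2}}
\newcommand{\ctI}{T_{I}}
\newcommand{\ctJ}{T_{J}}
\newcommand{\ctIJ}{T_{I\times J}}
\newcommand{\const}{\mathsf{C}}
\newcommand{\lagrange}{\mathfrak{L}}
\newcommand{\lmax}{\ell_{max}}
\newcommand{\nmin}{n_{min}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\title{A short proof of the storage bounds for translation-invariant
  \texorpdfstring{$\mathcal{H}^2$}{H2}-matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
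The kernel functions of many boundary integral operators are invariant under
translation. B\"orm and Henningsen have used this property to construct
$\htwo$-matrices on unstructured meshes in which transfer and coupling
matrices are shared between clusters and blocks. For rank $k$ and matrix
dimension $n$, they prove that these shared matrices occupy
$\mathcal{O}(k^2\log(n))$ units of storage and the leaf and nearfield matrices
$\mathcal{O}(kn)$. The result assumes that the bounding boxes exceed the
clusters in diameter by a bounded factor, that the indices satisfy a density
bound, and that the depth of the trees is chosen suitably.

We give a shorter proof of this theorem with the same constants. It uses a
single lemma, which counts the offsets of all inadmissible blocks of a level
as lattice points in one ball. This count controls both the coupling matrices
and the nearfield. The infinite auxiliary hierarchy of the original proof is
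not needed, and the density bound is only required for the leaves of the
column cluster tree.
\end{abstract}

\section{Introduction}
\label{se:introduction}

Let $\Gamma$ be the boundary of a bounded domain in $\bbbr^d$, $d\geq 2$.
Discretizing an integral operator on $\Gamma$ with kernel function $g$ by
Galerkin's method \cite{SASC11}, using test functions $(\varphi_i)_{i\in I}$
and trial functions $(\psi_j)_{j\in J}$, yields the matrix
$G\in\bbbr^{I\times J}$ with the entries
\begin{equation*}
  G_{ij} := \int_\Gamma\int_\Gamma \varphi_i(x)\,g(x,y)\,\psi_j(y)\,dy\,dx.
\end{equation*}
In general this matrix is dense. Panel clustering \cite{HANO89}, the fast
multipole method \cite{GRRO87} and $\htwo$-matrices \cite{BOHA02,BO10} keep
only a \emph{nearfield} of its entries and replace the remaining
\emph{farfield} by blocks of low rank $k$.

More storage can be saved if
\begin{equation}\label{eq:translation}
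  g(x+c,y+c) = g(x,y) \qquad\text{for all } x,y,c\in\bbbr^d,
\end{equation}
since the interaction of two boxes then depends only on their relative
position. For point sources this is a standard technique. In a uniform octree
with the usual neighbor criterion, $7^3-3^3=316$ relative positions per level
suffice \cite{DAFO09,WACHLEDA19}, and Of and Watschinger \cite{OFWA20} count
the distinct matrices in a directional method for the Helmholtz kernel. These
counts do not apply directly to $G$, because the supports of the basis
functions protrude from the boxes.

B\"orm and Henningsen \cite{BOHE22} overcome this difficulty by enlarging all
boxes of a level in the same way. If the enlargement changes the diameters by
a bounded factor, their transfer and coupling matrices need
$\mathcal{O}(k^2)$ coefficients per level. With a density bound for the
indices and a suitable number of levels, they arrive at their main theorem
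\cite[Theorem~3]{BOHE22}: the transfer and coupling matrices need
$\mathcal{O}(k^2\log(n))$ and the leaf and nearfield matrices
$\mathcal{O}(kn)$ coefficients, where $n:=\max\{|I|,|J|\}$. Their proof, the
only one we know of, embeds the cluster trees in an infinite family of boxes,
establishes a sparsity estimate in the sense of \cite{GRHA03} for this family,
and converts that estimate into a bound for the number of relative positions.

In this article, we count the relative positions first. For all inadmissible
blocks of a level, they are lattice points in one and the same ball, so a
comparison of volumes bounds their number. The storage estimates for the
coupling matrices and for the nearfield are both short consequences of this
bound. The volume comparison goes back to Gauss's treatment of the circle
problem (cf.~\cite[Chapter~II]{HICV99}), and \cite[Lemma~4]{BOHE22} applies it
to one block row at a time. Our simplification consists in applying it to all
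block rows at once, and in a nearfield estimate that involves only one of the
two cluster trees.

Section~\ref{se:h2matrices} recalls the construction of \cite{BOHE22}.
Section~\ref{se:complexity} proves the storage bounds with the original
constants, without relying on any estimate from the literature.
Section~\ref{se:comparison} compares the two proofs.

\section{\texorpdfstring{$\mathcal{H}^2$}{H2}-matrices on uniform hierarchies
  of boxes}
\label{se:h2matrices}

Everything in this section is due to \cite[Section~2]{BOHE22}. A \emph{box} is
a product of $d$ compact intervals of positive length. Diameters and distances
are Euclidean, and $g$ is assumed to satisfy \eqref{eq:translation}.

We fix a maximal level $\lmax\geq d$ and a box $r^{(0)}\supseteq\Gamma$. The
\emph{reference box} $r^{(\ell+1)}$ is the lower half of $r^{(\ell)}$ with
respect to the coordinate $1+(\ell\bmod d)$. We write the upper half as
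$r^{(\ell+1)}+w^{(\ell)}$ with $w^{(\ell)}\in\bbbr^d$. Since $d$ consecutive
steps bisect every coordinate once,
\begin{equation}\label{eq:similar}
  r^{(\ell+d)} \text{ is a copy of } r^{(\ell)}
  \text{ scaled by the factor } 1/2.
\end{equation}

The \emph{cluster tree} $\ctI$ is built from points
$x_i\in\supp(\varphi_i)\subseteq\Gamma$. Its nodes on level $\ell$ are boxes
$t=r^{(\ell)}+m_t$, each carrying a set $I_t\subseteq I$. The root is
$r^{(0)}$ and carries $I$. A node $t$ on a level $\ell<\lmax$ is bisected in
the same way as $r^{(\ell)}$, and every $i\in I_t$ is handed to one half that
contains $x_i$, with any rule for ties. The halves that receive an index are
the sons of $t$. Therefore all leaves are on level $\lmax$, their index sets
form a partition of $I$, and
\begin{equation}\label{eq:sons}
  m_{t'}-m_t\in\{0,w^{(\ell)}\}
  \qquad\text{for every son $t'$ of a node $t$ on level $\ell$}.
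\end{equation}
The nodes on level $\ell$ are cells of a uniform grid, i.e., the vectors $m_t$
belong to the lattice $\Lambda^{(\ell)}$ generated by the edges of
$r^{(\ell)}$. The tree $\ctJ$ with nodes $s=r^{(\ell)}+m_s$ and index sets
$J_s$ is built in the same way from points $y_j\in\supp(\psi_j)$.

Let $B^{(\ell)}$ be the smallest box that contains $r^{(\ell)}$ and the sets
$\supp(\varphi_i)-m_t$ for all $t\in\ctI$ on level $\ell$ and all $i\in I_t$.
Let $C^{(\ell)}$ be the corresponding box for $\ctJ$ and $(\psi_j)_{j\in J}$.
The \emph{support bounding boxes} of $t\in\ctI$ and $s\in\ctJ$ on level $\ell$
are
\begin{equation*}
  B_t := B^{(\ell)}+m_t \supseteq t, \qquad
  C_s := C^{(\ell)}+m_s \supseteq s.
\end{equation*}
Given a parameter $\eta>0$, the pair $(t,s)$ is called \emph{admissible} if
\begin{equation}\label{eq:admissible}
  \max\{\diam(B_t),\diam(C_s)\} \leq \eta\dist(B_t,C_s).
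\end{equation}
The \emph{block tree} $\ctIJ$ has the root $(r^{(0)},r^{(0)})$, and its nodes
are called \emph{blocks}. An admissible block is a leaf. The sons of an
inadmissible block $(t,s)$ are all pairs of a son of $t$ and a son of $s$.
Both components of a block are therefore on the same level, and the
inadmissible leaves are on level $\lmax$. The sets $I_t\times J_s$ belonging
to the leaves form a partition of $I\times J$.

For a degree $\theta\in\bbbn$, let $\Theta:=\{0,\ldots,\theta\}^d$ and
$k:=|\Theta|$. We denote the tensor Chebyshev points of a box $Q$ by
$(\xi_{Q,\nu})_{\nu\in\Theta}$ and their Lagrange polynomials by
$(\lagrange_{Q,\nu})_{\nu\in\Theta}$. On an inadmissible leaf $(t,s)$, the
approximation $\widetilde G$ of $G$ equals the \emph{nearfield matrix}
$G|_{I_t\times J_s}$. On an admissible leaf it equals $V_tS_{(t,s)}W_s^*$,
where $S_{(t,s)}$ is the \emph{coupling matrix} and
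\begin{gather*}
  (V_t)_{i\nu} := \int_\Gamma\varphi_i(x)\lagrange_{B_t,\nu}(x)\,dx, \qquad
  (W_s)_{j\mu} := \int_\Gamma\psi_j(y)\lagrange_{C_s,\mu}(y)\,dy,\\
  (S_{(t,s)})_{\nu\mu} := g(\xi_{B_t,\nu},\xi_{C_s,\mu})
  \qquad\text{for } i\in I_t,\ j\in J_s,\ \nu,\mu\in\Theta.
\end{gather*}
Since interpolation reproduces the Lagrange polynomials, we have
$V_t|_{I_{t'}\times\Theta}=V_{t'}E_{t'}$ for every son $t'$ of $t$, with the
\emph{transfer matrix}
$(E_{t'})_{\mu\nu}:=\lagrange_{B_t,\nu}(\xi_{B_{t'},\mu})$. The matrices $W_s$
have analogous transfer matrices $F_{s'}$. Hence $V_t$ and $W_s$ are only
stored if $t$ and $s$ are leaves, and they are then called \emph{leaf
matrices}.

Interpolation points and Lagrange polynomials move with their box. For $t$ and
$s$ on level $\ell$, this and \eqref{eq:translation} give
\begin{subequations}\label{eq:shared}
\begin{align}
  (E_{t'})_{\mu\nu}
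  &= \lagrange_{B^{(\ell)},\nu}\big(\xi_{B^{(\ell+1)},\mu}+m_{t'}-m_t\big),
  \label{eq:shared_transfer}\\
  (S_{(t,s)})_{\nu\mu}
  &= g\big(\xi_{B^{(\ell)},\nu},\,\xi_{C^{(\ell)},\mu}+m_s-m_t\big),
  \label{eq:shared_coupling}
\end{align}
\end{subequations}
and a formula like \eqref{eq:shared_transfer} for $F_{s'}$. Transfer or
coupling matrices that coincide by \eqref{eq:shared} are stored only once. As
in \cite{BOHE22}, a \emph{unit of storage} is one matrix coefficient, and the
data structures for the trees are not counted.

\section{Storage estimates}
\label{se:complexity}

\begin{assumption}[Bounded enlargement]\label{as:enlargement}
There is a constant $\const_{bb}\geq 1$ such that
\begin{equation*}
  \max\{\diam(B^{(\ell)}),\diam(C^{(\ell)})\}
  \leq \const_{bb}\diam(r^{(\ell)})
  \qquad\text{for all } \ell\in\{0,\ldots,\lmax\}.
\end{equation*}
\end{assumption}

Let $\lambda_d$ be the Lebesgue measure and $\omega_d$ the volume of the unit
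ball in $\bbbr^d$. By \eqref{eq:similar}, the quotient
$\diam(r^{(\ell)})^d/\lambda_d(r^{(\ell)})$ has period $d$ in $\ell$, so its
maximum $\const_{dv}$ depends only on the shape of $r^{(0)}$. We use the same
constant as \cite{BOHE22}, namely
\begin{equation*}
  \const_{sp} := \omega_d\,\const_{dv}\,\const_{bb}^d
                 \big(\tfrac32+\eta^{-1}\big)^d.
\end{equation*}

\begin{definition}[Offsets]
The \emph{offset} of a block $(t,s)$ is the vector $m_s-m_t$. We write
$Z^{(\ell)}\subseteq\Lambda^{(\ell)}$ for the set of the offsets of all
inadmissible blocks on level $\ell$.
\end{definition}

\begin{lemma}[Number of inadmissible offsets]\label{le:offsets}
Under Assumption~\ref{as:enlargement}, we have $|Z^{(\ell)}|\leq\const_{sp}$
for all $\ell\in\{0,\ldots,\lmax\}$.
\end{lemma}
\textit{Proof.}
We omit the superscript $(\ell)$ and let $D:=\const_{bb}\diam(r)$. The set
$\{z+x-y : z\in r,\ x\in B,\ y\in C\}$ is a box of diameter at most $3D$. Let
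$c$ be its midpoint.

Let $v\in Z$. Since \eqref{eq:admissible} fails for a block with offset $v$,
there are $x\in B$ and $y\in C$ with $\|v+y-x\|_2<\eta^{-1}D$. For all
$z\in r$ this implies
\begin{equation*}
  \|z+v-c\|_2 \leq \|z+x-y-c\|_2+\|v+y-x\|_2
  < \big(\tfrac32+\eta^{-1}\big)D.
\end{equation*}
Thus all the boxes $r+v$, $v\in Z$, lie in one ball around $c$. Their
interiors are disjoint because $Z\subseteq\Lambda$, and therefore
$|Z|\,\lambda_d(r)\leq\omega_d(\tfrac32+\eta^{-1})^dD^d
\leq\const_{sp}\lambda_d(r)$. $\hfill\Box$

\begin{theorem}[Storage for the farfield]\label{th:farfield}
Under Assumption~\ref{as:enlargement}, the transfer matrices occupy at most
$4k^2\lmax$ and the coupling matrices at most $3\const_{sp}k^2(\lmax-d)$ units
of storage.
\end{theorem}
\textit{Proof.}
Each of these matrices has $k^2$ coefficients. By \eqref{eq:sons} and
\eqref{eq:shared_transfer}, each of the two cluster trees needs at most two
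transfer matrices on each of the levels $1,\ldots,\lmax$.

Up to level $d$, no coordinate has been bisected twice. All clusters on these
levels contain the midpoint of $r^{(0)}$, so none of their blocks is
admissible. A block on a level $\ell>d$ has an inadmissible father, so by
\eqref{eq:sons} its offset belongs to
\begin{equation}\label{eq:three}
  Z^{(\ell-1)}+\{-w^{(\ell-1)},\,0,\,w^{(\ell-1)}\}.
\end{equation}
By Lemma~\ref{le:offsets} and \eqref{eq:shared_coupling}, each of the levels
$d+1,\ldots,\lmax$ needs at most $3\const_{sp}$ coupling matrices.
$\hfill\Box$

\medskip
To bound the nearfield, we need to know that the leaves contain few indices.

\begin{assumption}[Density of the column indices]\label{as:density}
There is a constant $\const_{nd}>0$ such that
$|J_s|\leq\const_{nd}\diam(s)^{d-1}|J|$ holds for all leaves $s$ of $\ctJ$.
\end{assumption}

We let $\const_{rs}:=\const_{nd}\diam(r^{(0)})^{d-1}$ and
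$\nmin:=\min\{|I|,|J|\}$, and we choose the maximal level as in
\cite{BOHE22}: for a constant $\const_{rk}>0$ with $\const_{rk}k\leq\nmin$,
\begin{equation}\label{eq:lmax}
  \lmax := \min\{\ell\in\{d,2d,3d,\ldots\} : \ell\geq\ell_*\},
  \qquad
  \ell_* := \frac{d}{d-1}\log_2\Big(\frac{\nmin}{\const_{rk}k}\Big)\geq 0.
\end{equation}

\begin{theorem}[Total storage]\label{th:total}
Let $\lmax$ be given by \eqref{eq:lmax}, and let
Assumptions~\ref{as:enlargement} and~\ref{as:density} hold. Then the number of
units of storage for $\widetilde G$ is at most
\begin{itemize}
  \item $2kn$ for the leaf matrices,
  \item $4k^2(\ell_*+d)$ for the transfer matrices,
  \item $\const_{sp}\const_{rs}\const_{rk}kn$ for the nearfield matrices,
  \item $3\const_{sp}k^2\ell_*$ for the coupling matrices.
\end{itemize}
Here $\ell_*\leq\frac{d}{d-1}\big(\log_2(n)-\log_2(\const_{rk}k)\big)$.
\end{theorem}
\textit{Proof.}
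Every index contributes one row of length $k$ to one leaf matrix, which gives
$k(|I|+|J|)\leq 2kn$ coefficients. The bounds for the transfer and coupling
matrices follow from Theorem~\ref{th:farfield} and $\lmax\leq\ell_*+d$. The
last statement follows from $\nmin\leq n$.

A row $i\in I$ belongs to exactly one leaf $t$ of $\ctI$. The inadmissible
blocks $(t,s)$ with this $t$ have distinct offsets, so by
Lemma~\ref{le:offsets} the row meets at most $\const_{sp}$ nearfield matrices.
By \eqref{eq:similar} and \eqref{eq:lmax}, a leaf $s$ of $\ctJ$ has the
diameter $2^{-\lmax/d}\diam(r^{(0)})\leq 2^{-\ell_*/d}\diam(r^{(0)})$.
Assumption~\ref{as:density} therefore yields
\begin{equation*}
  |J_s| \leq \const_{rs}2^{-\frac{d-1}{d}\ell_*}|J|
  = \const_{rs}\const_{rk}k\,\frac{|J|}{\nmin}.
\end{equation*}
Summing over the $|I|$ rows and using $|I|\,|J|=n\,\nmin$ gives the bound for
the nearfield. $\hfill\Box$

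\medskip
This completes the proof of \cite[Theorem~3]{BOHE22}. The offsets also yield
two further estimates under Assumption~\ref{as:enlargement}.

\begin{remark}[Sparsity]
The blocks with a fixed first component, or a fixed second component, have
distinct offsets, so at most $\const_{sp}$ of them are inadmissible. Since a
cluster has at most two sons, every block row and every block column of
$\ctIJ$ contains at most $2\const_{sp}$ blocks. This is
\cite[Lemma~6]{BOHE22}.
\end{remark}

\begin{remark}[A smaller leading factor]
Admissibility depends only on the level and the offset. By \eqref{eq:three},
level $\ell>d$ therefore has at most $3|Z^{(\ell-1)}|-|Z^{(\ell)}|$ admissible
offsets. Summing over $\ell$ and using $|Z^{(d)}|\leq 3^d$ shows that
$2\const_{sp}(\lmax-d)+3^d$ coupling matrices suffice.
\end{remark}

\section{Comparison with the original proof}
\label{se:comparison}

The proof in \cite{BOHE22} passes through six lemmas (Lemmas~1--5 and~7) and
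two intermediate theorems. We have kept its volume comparison, the three
possible offsets of a son in \eqref{eq:three}, the observation that no block
up to level $d$ is admissible, and the choice of $\lmax$. Two parts of that
proof are no longer needed.

The first is the infinite family of boxes. In \cite[Lemma~4]{BOHE22}, the ball
is centered in $B_t$ and bounds a single block row. To compare different rows,
\cite[Lemma~5]{BOHE22} translates each father block until its first component
is the reference box. The translated pair need not belong to the trees, so the
clusters, the bounding boxes and the admissibility condition all have to be
extended to the entire lattice beforehand. The ball in Lemma~\ref{le:offsets}
does not depend on $t$, and one application of the volume comparison replaces
the extension and both lemmas.

The second is the two-sided treatment of the nearfield. The original proof
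establishes sparsity for rows and for columns, bounds the leaf sizes of both
cluster trees, and uses the smaller of the two. The identity
$|I|\,|J|=n\,\nmin$ makes the row count sufficient, whichever index set is
larger. For this reason Assumption~\ref{as:density} concerns only the leaves
of $\ctJ$, whereas \cite{BOHE22} assumes the density bound for all nodes of
both trees.

The matrix $\widetilde G$ is unchanged, so the error estimates and numerical
experiments of \cite{BOHE22} apply to it as they stand. That article also
bounds the number of clusters under an additional geometric assumption. This
bound concerns the run-time, is not used in either proof of the storage
theorem, and has not been revisited here.

\end{document}
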